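# The Exact Convergence Rate of Surrogate Model Weights in Variational Transdimensional Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational transdimensional inference can train a flow while drawing models from the softmax of a Gaussian process upper confidence bound. Davies, Mackinlay, Oliveira and Sisson state that the Kullback–Leibler divergence between this sampler and the optimal model weights is $O_{\mathbb P}(t^{-1/2})$. We prove that its exact order is $1/t$, and identify its limit law, for smooth nondegenerate kernels and stochastic gradient training with any step-size exponent in $(0,1)$. The iterates need only be bounded: their convergence is part of the conclusion. Under Gaussian noise, no sampler has a better order. For arbitrary optimizers we determine the optimal exponent in terms of the speed of the parameters. We also show that convergence of the parameters alone implies no rate, so the earlier statement needs an additional hypothesis.

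## 1 Introduction

Transdimensional Bayesian inference concerns a model index $m\in\mathcal M=\{1,\dots,M\}$, $M\ge2$, together with parameters whose dimension depends on $m$. Davies et al. [1] approximate all the conditional posteriors by one flow with parameters $\phi\in\mathbb R^d$. If $f(m,\phi)$ is the evidence lower bound of model $m$ and $p$ is the model prior, the best model weights are

$$q^*_\phi(m)\propto p(m)e^{f(m,\phi)}.\tag{1}$$

These weights must be learned from noisy evaluations of $f$ while $\phi$ is changing.

**Background: Surrogate-based model sampling.** The sampler of [1] uses the mean $\mu_t$ and standard deviation $\sigma_t$ of a Gaussian process (GP) fitted to the first $t$ mini-batches. For a fixed $\beta\ge0$, it is

$$q_t(m)\propto p(m)e^{u_t(m)},\qquad u_t(m)=\mu_t(m,\phi_t)+\beta\sigma_t(m,\phi_t).\tag{2}$$

Write $\mathrm{KL}_t=D_{\rm KL}(q_t\|q^*_{\phi_t})$. The main theorem of [1] (Theorem C.3 and Corollary 3.1) states that $\mathrm{KL}_t=O_{\mathbb P}(t^{-1/2})$ whenever $\phi_t$ converges. Faster rates, with logarithmic factors, are known for KL-regularized bandits (Section 4). The additional difficulty here is that the sampler drives the optimizer, which moves the target.

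**Contributions.** We analyze the sampler (2) without modification.

- Under stochastic gradient training, $t\,\mathrm{KL}_t$ converges to an explicit, strictly positive law (Theorem 3.1).
- For any optimizer with distance $O(t^{-a})$ from its limit and increments $O(t^{-b})$, the guaranteed exponent is $\min\{1,\max(2a,2b/3)\}$. Sufficiently fast convergence gives order $1/t$ even for nonsmooth kernels (Theorem 3.2).
- Neither the order $1/t$ nor this exponent can be improved. Without a quantitative condition on the optimizer there is no rate (Theorem 3.3).

## 2 Formulating the coupled sampler and optimizer

Let $(\mathcal F_t)$ be a filtration such that $f$ is $\mathcal F_0$-measurable and $\phi_t$ is adapted. Thus the optimizer may use any information about $f$. At step $t$, draw $B$ pairs $(z_{t,i},U_{t,i})$ from $\nu\otimes\mathrm{Unif}(0,1)$, independently of each other and of $\mathcal F_{t-1}$. Obtain $m_{t,i}\sim q_{t-1}$ from $U_{t,i}$ by inverting the distribution function, and observe

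$$y_{t,i}=\tilde f(z_{t,i},x_{t,i}),\qquad x_{t,i}=(m_{t,i},\phi_{t-1}),\qquad \tilde f(z,x)=f(x)+\epsilon(z,x).$$

The surrogate uses the GP regression formulas with kernel $\kappa$ and noise parameter $\sigma_\epsilon^2$. Let $H$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $\kappa_x=\kappa(\cdot,x)$. The function $\epsilon$ may depend on $f$; conditions on it are understood given $f$.

**Assumption 2.1.** The prior $p$ has full support, and $f\sim\mathcal{GP}(0,\kappa)$ with $\kappa$ bounded and continuous. Each $\epsilon(z,x)$ is $\sigma_\epsilon^2$-sub-Gaussian, with variance $\tau(x)^2$ positive and continuous in $x$.

Apart from the condition on $\tau$, this is assumed in [1].

**Assumption 2.2.** The kernel is $C^\infty$ in its parameter arguments. At each $\phi$, the functionals $h\mapsto\partial^\alpha h(m,\phi)$, over all $m$ and multi-indices $\alpha$, are linearly independent on $H$.

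Under this assumption $\phi\mapsto\kappa_{(m,\phi)}\in H$ is smooth. We take the smooth version of $f$, whose $C^k$ norms on compact sets have all moments.

**Assumption 2.3.** For some $b\in(0,1)$, $\eta_1>0$ and weight decay $\omega\ge0$,

$$\phi_t=\phi_{t-1}+\eta_t\Big(\frac1B\sum_{i=1}^B\nabla_\phi\tilde f(z_{t,i},x_{t,i})-\omega\phi_{t-1}\Big),\qquad \eta_t=\eta_1t^{-b}.\tag{3}$$

Each $\epsilon(z,m,\cdot)$ is $C^2$, its $C^2$ norm on every compact set has all moments, and $\nabla_\phi\epsilon(z,x)$ has nonsingular covariance for every $x$.

With optimal model weights, the training objective is

$$F(\phi)=\log\sum_mp(m)e^{f(m,\phi)}-\frac\omega2|\phi|^2.$$

## 3 Convergence of the model weights distribution

When $\phi_t\to\hat\phi$, put $\hat q=q^*_{\hat\phi}$. Take $N\sim\mathcal N(0,I_M)$, $Z\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}(0,1)$, independent of each other and of everything above. Define

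$$X_m=\tau(m,\hat\phi)N_m+\beta\sigma_\epsilon,\qquad \chi=\sum_mX_m^2-\Big(\sum_m\sqrt{\hat q(m)}\,X_m\Big)^2,\tag{4}$$

$$\Lambda_b(z)=\sup\big\{P(z)^2:\ P\text{ a polynomial},\ \deg P<1/b,\ \mathbb E\,P(U^{-b/2}Z)^2\le1\big\}.\tag{5}$$

Then $\chi>0$ almost surely and $1\le\Lambda_b<\infty$.

### 3.1 Training via stochastic gradients

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, and suppose that $\mathcal B=\{\sup_t|\phi_t|<\infty\}$ has positive probability.*

*(a) Almost surely on $\mathcal B$, $\phi_t$ converges to a nondegenerate local maximizer $\hat\phi$ of $F$, and $\mathrm{KL}_t=O(t^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(b) Under $\mathbb P(\cdot\mid\mathcal B)$,*

$$2Bt\,\mathrm{KL}_t\ \Longrightarrow\ \Lambda_b(Z)\,\chi .$$

*In particular, $t\,\mathrm{KL}_t$ and its reciprocal are both bounded in probability.*

The iterates fluctuate on the scale $t^{-b/2}$, yet the surrogate tracks $f(\cdot,\phi_t)$ on the smaller scale $t^{-1/2}$. This is possible because the fluctuations supply a design for polynomial regression around $\hat\phi$. The factor $\Lambda_b(Z)$ is the limiting leverage of the current iterate in that design. The proof is in Appendix B.

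### 3.2 Training via an arbitrary optimizer

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\phi_t\to\hat\phi$ almost surely.*

*(a) Suppose that, almost surely, the elements $\kappa_{(m,\hat\phi)}$, $m\in\mathcal M$, are linearly independent and, for some $a>1/2$ and all $m$,*

$$\|\kappa_{(m,\phi_t)}-\kappa_{(m,\hat\phi)}\|+|f(m,\phi_t)-f(m,\hat\phi)|=O(t^{-a}).$$

*Then $2Bt\,\mathrm{KL}_t\Rightarrow\chi$.*

*(b) Suppose instead that Assumption 2.2 holds and that, for some $a,b>0$, almost surely*

$$|\phi_t-\hat\phi|=O(t^{-a}),\qquad|\phi_t-\phi_{t-1}|=O(t^{-b}).\tag{6}$$

*Then $\mathrm{KL}_t=O(t^{-r}\log t)$ almost surely, where $r=\min\{1,\max(2a,2b/3)\}$.*

Part (a) includes eventually constant parameters, the case to which the counting argument of [1] applies. The proof is in Appendix C.

### 3.3 Limits on any sampler

A *method* chooses $\phi_t$, its $B$ queried models per step, and its output $q_t$ from past observations and independent randomness.

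**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Suppose that each query returns $(f,\nabla_\phi f)$ with independent centered Gaussian noise of fixed nonsingular covariance. Every method whose parameters converge almost surely satisfies*

$$\lim_{c\downarrow0}\limsup_{t\to\infty}\mathbb P(\mathrm{KL}_t\le c/t)=0.$$

*In (b) and (c), queries return values of $f$ with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise.*

*(b) For all $a,b>0$, there is a deterministic path satisfying (6) along which no method has $\mathrm{KL}_t=o_{\mathbb P}(t^{-r}/\log t)$.*

*(c) For every positive sequence $\rho_t\to0$, there is a deterministic convergent path along which no method has $\mathrm{KL}_t=O_{\mathbb P}(\rho_t)$.*

The proof is in Appendix D.

**Remark 3.4.** Part (c), with $\rho_t=t^{-1/2}$, shows that Theorem C.3 of [1] fails in its stated generality. The proof of Lemma C.2 there counts observations made exactly at $\hat\phi$, a point that a convergent path need never visit.

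## 4 Related work

KL guarantees for exponentiated GP surrogates go back to Oliveira et al. [2], for a fixed target. For fixed $\phi$, $\mathrm{KL}_t$ is the instantaneous regret of a KL-regularized bandit. Its quadratic dependence on the reward error is a known source of fast rates, and we use it too. Zhao et al. [3] obtain logarithmic cumulative regret, Ji et al. [4] obtain $\tilde O(M\log^2T)$ and $\Omega(M\log T)$ for $M$ arms, and Pedramfar and Ravanbakhsh [5] study logarithmic regret for tilted sampling. The closest per-round bound is in the proof of Theorem 1 of Wang et al. [6]. It is $O(t^{-1}\log(|\mathcal R|T/\delta))$ for a finite, bounded, realizable reward class $\mathcal R$ and i.i.d. contexts. Theorem 3.1(b) has no logarithm, gives the limit law, and treats contexts produced by the sampler's own gradient steps. Unlike the bounds in [3, 4, 6], it is asymptotic.

The reduction of GP regression to polynomial regression resembles the flat limit of Barthelmé et al. [7]. Pauwels et al. [8] relate leverage to Christoffel functions, and (5) is the reciprocal of such a function. Regression on adaptive designs is analyzed by Lai and Wei [9]. Our treatment of the rescaled iterates parallels Pelletier's limit theorems [10, 11], and our exclusion of saddles follows the idea of Brandière and Duflo [12]. The information-gain arguments come from [13, 14].

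## 5 Examples

**A setting with bounded iterates.** Let $\kappa((m,\phi),(m',\phi'))=K_{mm'}e^{-|\phi-\phi'|^2/2}$ with $K$ positive definite. The spectral density is positive, which gives Assumption 2.2. For independent random signs $z_j,z_j'$, the noise

$$\epsilon=\sigma_\epsilon d^{-1/2}\sum_j\big(z_j\cos\phi^{(j)}+z_j'\sin\phi^{(j)}\big)$$

satisfies our assumptions, with $\tau=\sigma_\epsilon$. Stationarity and Borel–Cantelli give $|\nabla f|=o(|\phi|)$ at infinity. If $\omega>0$, then eventually $|\phi_t|\le(1-\eta_t\omega/2)|\phi_{t-1}|+C\eta_t$. Hence $\mathbb P(\mathcal B)=1$.

**The usual step sizes.** For $b\in[1/2,1)$, only affine polynomials enter (5), and $\Lambda_b(z)=1+(1-b)|z|^2$. If $\tau=\sigma_\epsilon$, then

$$\frac{2Bt}{\sigma_\epsilon^2}\,\mathrm{KL}_t\Longrightarrow\big(1+(1-b)\chi^2_d\big)\,\chi^2_{M-1}(\lambda),\qquad\lambda=\beta^2\Big[M-\Big(\sum_m\sqrt{\hat q(m)}\Big)^2\Big].$$

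The factors are independent, and $\lambda$ is the noncentrality parameter. The first factor is the cost of training the flow, while $\lambda$ is the cost of optimism.

## 6 Discussion

Theorem 3.1 replaces convergence of the iterates by boundedness, but it requires a smooth nondegenerate kernel and the update (3). Theorem 3.3 shows that some restriction on the optimizer is necessary. We do not claim that infinite smoothness is necessary. All results keep $M$ and $d$ fixed and concern exact GP regression, rather than the diagonal approximation implemented in [1]. For arbitrary optimizers the exponent is sharp, but a factor $\log^2t$ remains between our bounds.

## A Approximation errors under adaptive sampling

Asymptotic bounds are pathwise, and their constants may be random. We write $a_t\prec b_t$ if $|a_t|=O(t^\varepsilon b_t)$ for every $\varepsilon>0$. Set

$$\sigma_t(m)=\sigma_t(m,\phi_t),\qquad \Delta_t(m)=u_t(m)-f(m,\phi_t),\qquad J_t=\sum_mq_t(m)\sigma_t(m)^2.$$

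By (1) and (2), $\mathrm{KL}_t=\mathbb E_{q_t}\Delta_t+\log\mathbb E_{q_t}e^{-\Delta_t}$. Hoeffding's lemma and Taylor's theorem give

$$\mathrm{KL}_t\le\tfrac12\|\Delta_t\|_\infty^2,\qquad\mathrm{KL}_t=\tfrac12\mathrm{Var}_{q_t}(\Delta_t)+O(\|\Delta_t\|_\infty^3).\tag{7}$$

### A.1 Martingale tools

We use three published results.

**(T1)** [15; 16, Theorem 1] Let $h_n$ be predictable in a separable Hilbert space, and let $\epsilon_n$ be conditionally $\sigma_\epsilon^2$-sub-Gaussian. Put $V_n=\sigma_\epsilon^2I+\sum_{j\le n}h_j\otimes h_j$. With probability at least $1-\delta$, for all $n$,

$$\Big\|V_n^{-1/2}\sum_{j\le n}\epsilon_jh_j\Big\|^2\le\sigma_\epsilon^2\big(\log\det(V_n/\sigma_\epsilon^2)+2\log(1/\delta)\big).$$

**(T2)** [17, Corollary 3.1, with Cramér–Wold] Consider a square-integrable martingale difference array for a common filtration, satisfying the conditional Lindeberg condition. If its summed conditional covariances converge in probability to $V$, its row sums converge stably to $V^{1/2}$ times an independent standard normal vector. In particular, for constant $V$ the limit is unchanged by conditioning on an event of positive probability.

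**(T3)** [18, Proposition 4.1 and Corollary 6.6] Let a bounded sequence satisfy $\phi_t=\phi_{t-1}+\eta_t(\nabla G(\phi_{t-1})+w_t)$, with $\eta_t$ as in (3) and $G$ smooth with countably many critical points. Suppose that for each $T$, the sums $\sum_{s=t+1}^n\eta_sw_s$ tend to zero as $t\to\infty$, uniformly over $n$ with $\sum_{s=t+1}^n\eta_s\le T$. Then $\phi_t$ converges to a critical point of $G$.

**Lemma A.1.** *Let $\zeta_s$ be adapted with conditional mean zero. Suppose that on an event $\mathcal E$ we have $\mathbb E[|\zeta_s|^2\mid\mathcal F_{s-1}]\prec s^{-c}$, where $c\ge0$, and $\mathbb E[|\zeta_s|^n\mid\mathcal F_{s-1}]\prec1$ for every $n$. For $\mathcal F_0$-measurable weights, almost surely on $\mathcal E$,*

$$\max_{j\le2t}\Big|\sum_{s\le j}a_{t,s}\zeta_s\Big|\prec\Big(\sum_{s\le2t}a_{t,s}^2s^{-c}\Big)^{1/2}+\max_{s\le2t}|a_{t,s}|.$$

*Proof.* Fix $\varepsilon\in(0,1)$, $n\ge4/\varepsilon$ and $K$. Replace $\zeta_s$ by zero unless its conditional second and $n$th moments are at most $Ks^{\varepsilon-c}$ and $Ks$. Given $\mathcal F_0$, the inequalities of Doob and Rosenthal bound the $L^n$ norm of the left side by $Ct^{\varepsilon/2}$ times the right side. The ratio therefore exceeds $t^\varepsilon$ with probability $O(t^{-2})$. Apply Borel–Cantelli. On $\mathcal E$, no term is replaced once $K$ is large enough. ∎

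In particular, for deterministic $1\le n_t\le t$,

$$\#\{(s,i):t-n_t<s\le t,\ m_{s,i}=m\}-B\sum_{t-n_t<s\le t}q_{s-1}(m)\prec\sqrt{n_t}.\tag{8}$$

### A.2 The surrogate as a ridge estimator

The noise need not be Gaussian and the optimizer sees gradients, so the GP formulas need not describe a posterior. We use only their algebraic form. Let $\sum_{\le t}$ range over the observations $(x,y)$ of the first $t$ steps, with noises $\epsilon=y-f(x)$. Define

$$Q_t(h,h')=\sigma_\epsilon^2\langle h,h'\rangle+\sum_{\le t}h(x)h'(x),\qquad\gamma_t=\log\det\Big(I+\sigma_\epsilon^{-2}\sum_{\le t}\kappa_x\otimes\kappa_x\Big),$$

and write $Q_t(h)=Q_t(h,h)$. The GP formulas are equivalent to

$$Q_t(\mu_t,h)=\sum_{\le t}h(x)y\quad(h\in H),\qquad\sigma_t(x)=\sigma_\epsilon\sup_{h\ne0}\frac{|h(x)|}{Q_t(h)^{1/2}}.\tag{9}$$

Hence, for all $g,h\in H$,

$$Q_t(\mu_t-g,h)=\sum_{\le t}h(x)\big(\epsilon+(f-g)(x)\big)-\sigma_\epsilon^2\langle g,h\rangle.\tag{10}$$

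**Lemma A.2.** *Under Assumption 2.1, the following hold almost surely.*

*(a) We have $\sigma_t(x)\le\sigma_{t-1}(x')+\|\kappa_x-\kappa_{x'}\|$. For the inputs $x_1,\dots,x_n$ of any $n$ observations made by time $t$,*

$$\sigma_t(x)\le\frac{\sigma_\epsilon}{\sqrt n}+\frac1n\sum_j\|\kappa_x-\kappa_{x_j}\|.$$

*(b) For every finite-dimensional subspace $E\subset H$,*

$$\gamma_t\le\dim E\cdot\log(1+Ct)+\sigma_\epsilon^{-2}\sum_{\le t}\mathrm{dist}(\kappa_x,E)^2.$$

*(c) We have $\sum_{s<t}J_s=O(1+\gamma_t)$.*

*(d) For one finite $C$, simultaneously for all $t$ and $g\in H$,*

$$Q_t(\mu_t-g)^{1/2}\le R_t(g):=C\sqrt{1+\gamma_t}+\Big(\sum_{\le t}(f-g)(x)^2\Big)^{1/2}+\sigma_\epsilon\|g\|,$$

$$|\Delta_t(m)|\le\big(\beta+R_t(g)/\sigma_\epsilon\big)\sigma_t(m)+|(f-g)(m,\phi_t)|.$$

*Proof.* For (a), use (9), $Q_t\ge Q_{t-1}\ge\sigma_\epsilon^2\|\cdot\|^2$ and $|n^{-1}\sum_jh(x_j)|\le(Q_t(h)/n)^{1/2}$.

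For (b), Fischer's inequality bounds the determinant by the product of the determinants of the blocks on $E$ and $E^\perp$. Bound the first by its largest eigenvalue, and use $\log\det(I+A)\le\operatorname{tr}A$ on the second.

For (c), we have $\gamma_s-\gamma_{s-1}\ge\log(1+\sigma_{s-1}^2(x_{s,1})/\sigma_\epsilon^2)$. Thus the variables $\zeta_s=\sigma_{s-1}^2(x_{s,1})/\sup\kappa\in[0,1]$ have partial sums $O(\gamma_t)$. Their conditional means are $J_{s-1}/\sup\kappa$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E[\zeta_s\mid\mathcal F_{s-1}]-\zeta_s)$ is a nonnegative supermartingale. It is therefore almost surely bounded.

For (d), take $h=\mu_t-g$ in (10). Apply (T1) to the observations listed one at a time, and Cauchy–Schwarz to the other terms. Then use (9). ∎

The function $g$ in (d) may depend on the whole trajectory. This lets us handle $f\notin H$.

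**Lemma A.3.** *Consider an event on which either the conditions of Theorem 3.2(a) hold, or Assumption 2.2 holds and $|\phi_t-\hat\phi|=O(t^{-a})$ for some $a>0$. Almost surely on this event, $q_t\to\hat q$ and there is $g\in H$ with $R_t(g)=O(\sqrt{\log t})$. In the second case we can also require $(f-g)(m,\phi_t)=O(t^{-2})$.*

*Proof.* Take $k=0$ in the first case and $(k+1)a\ge2$ in the second. Let $E$ be spanned by $\partial^\alpha\kappa_{(m,\hat\phi)}$ for $|\alpha|\le k$ and all $m$. By linear independence, some $g\in E$ matches the corresponding derivatives of $f$. Both $(f-g)(m,\phi_t)$ and $\mathrm{dist}(\kappa_{(m,\phi_t)},E)$ are $O(t^{-(k+1)a})$, hence square summable. Lemma A.2 gives the bound on $R_t(g)$.

It follows that $u_t=O(\sqrt{\log t})$, so $1/q_t(m)\prec1$. By (8), eventually each model is drawn at least $t^{3/4}$ times during $(t/2,t]$. Lemma A.2(a) gives $\sigma_t(m)=O(t^{-3/8}+t^{-a})$. Part (d) then gives $\Delta_t\to0$. ∎

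## B Analysis of stochastic gradient training

### B.1 Two consequences of the prior

**Lemma B.1.** *Almost surely on $\mathcal B$, we have $\sum_{s\le t}J_s\prec1$ and $\Delta_t(m)\prec\sigma_t(m)+1/t$.*

*Proof.* Fix a cube $K\subset\mathbb R^d$ and an integer $k\ge1$. For dyadic $T$, divide $K$ into $O(T^{d/k})$ cubes of side at most $T^{-1/k}$. Let $E_T$ be spanned by the derivatives of $\kappa_{(m,\phi)}$ of order less than $k$ at their centers. Then $\dim E_T=O(T^{d/k})$, and $\mathrm{dist}(\kappa_x,E_T)=O(1/T)$ on $\mathcal M\times K$.

Let $g_T$ be the conditional expectation of $f$ given the corresponding derivatives of $f$. It lies in $E_T$, matches those derivatives, and satisfies $\mathbb E\|g_T\|^2=\dim E_T$. Jensen's inequality gives $\mathbb E\|g_T\|_{C^k(K)}\le\mathbb E\|f\|_{C^k(K)}$. Taylor's theorem therefore gives $\mathbb E\sup_{\mathcal M\times K}|f-g_T|=O(1/T)$. By Markov's inequality and Borel–Cantelli along dyadic $T$,

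$$\|g_T\|^2\prec T^{d/k},\qquad\sup_{\mathcal M\times K}|f-g_T|\prec1/T.$$

If the trajectory lies in $K$, apply Lemma A.2 with $E_T$ and $g_T$ for $T/2<t\le T$. This gives $\gamma_t+R_t(g_T)^2\prec t^{d/k}$. Since $k$ is arbitrary and countably many cubes suffice, parts (c) and (d) of that lemma finish the proof. ∎

For nonempty $S\subset\mathcal M$, define $F_S$ as $F$ with the sum restricted to $S$.

**Lemma B.2.** *Almost surely, all critical points of every $F_S$ are nondegenerate. In particular, there are countably many.*

*Proof.* Write $F_S[f]$ to show the dependence on $f$. For $\mathbf h\in H^d$, let $T_{\mathbf h}(f,\phi)$ be the Jacobian at $a=0$ of $a\mapsto\nabla F_S[f+a\cdot\mathbf h](\phi)$. Let $\mathcal N_{\mathbf h}$ be the Borel set of smooth $f$ for which $F_S[f]$ has a degenerate critical point where $T_{\mathbf h}$ is invertible.

For fixed $f$, the map $(a,\phi)\mapsto\nabla F_S[f+a\cdot\mathbf h](\phi)$ is a submersion on the open set where its $a$-Jacobian is invertible. The parametric form of Sard's theorem gives $f+a\cdot\mathbf h\notin\mathcal N_{\mathbf h}$ for almost every $a$. Fubini's theorem and the Cameron–Martin theorem now give $\mathbb P(f\in\mathcal N_{\mathbf h})=0$.

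At any $(f,\phi)$, Assumption 2.2 lets us choose $h_j(m,\phi)=0$ and $\nabla h_j(m,\phi)$ equal to the $j$th unit vector, for all $m$. Then $T_{\mathbf h}=I$. By continuity, $T_{\mathbf h}$ is invertible for some $\mathbf h$ in a fixed countable dense subset of $H^d$. Take the union of the corresponding null sets. ∎

### B.2 Proof of Theorem 3.1

Condition on an $f$ for which both lemmas hold, and work on $\mathcal B$. Put $c=b/5$, $\eta_0=\eta_1$ and $\ell_t=\lceil t^b\log^2t\rceil$. Let $\xi_t$ be the mini-batch gradient in (3) minus its conditional mean. Lemma A.1 gives $\xi_t\prec1$, so $\phi_t-\phi_{t-1}\prec t^{-b}$.

**Step 1: each model is either learned or rarely drawn.** Put $\varsigma_t(m)=t^c\sigma_t(m)$. By Lemma A.2(a), eventually $\sigma_t(m)\le\sigma_{t-1}(m)+t^{-4c}$. Hence, for large $t$,

$$\varsigma_{t-1}(m)\le3\quad\Longrightarrow\quad\varsigma_t(m)-\varsigma_{t-1}(m)\le2t^{-3c}.\tag{11}$$

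There is $c_0>0$ such that $J_t\ge c_0t^{-2c}$ whenever $1<\varsigma_t(m)\le3$. To see this, choose $m'$ with $q_t(m')\ge1/M$. If $\varsigma_t(m')>1$, its term in $J_t$ suffices. Otherwise Lemma B.1 bounds both $|u_t(m)|$ and $|u_t(m')|$ uniformly in $t$. Then $q_t(m)$ is bounded below, and the term of $m$ suffices.

By (11), every sufficiently late passage of $\varsigma_t(m)$ from $[0,1]$ to $(3,\infty)$ contains a run of times $s$ with $1<\varsigma_s(m)\le3$ and $\sum s^{-3c}\ge1/2$. This run contributes at least $c_0/2$ to $\sum_ss^{-c}J_s$. That series converges by Lemma B.1, so there are only finitely many passages.

Let $S$ be the set of models with $\varsigma_t(m)\le3$ eventually. Every other model has $\varsigma_t(m)>1$ eventually. Lemma B.1 gives

$$\max_{m\in S}|\Delta_t(m)|\prec t^{-c},\qquad\sum_{s\le t}q_s(\mathcal M\setminus S)\prec t^{2c}.\tag{12}$$

Since $2c<1$, the set $S$ is nonempty.

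**Step 2: the iterates converge.** Write (3) as

$$\phi_t=\phi_{t-1}+\eta_t\big(\nabla F_S(\phi_{t-1})+\xi_t+e_{t-1}\big).$$

Softmax is Lipschitz, so $|e_t|\le C(\max_{m\in S}|\Delta_t(m)|+q_t(\mathcal M\setminus S))$. By (12) and Lemma A.1,

$$\eta_t\sum_{|s-t|\le\ell_t}|e_{s-1}|\prec t^{-c},\qquad\max_{n\le\ell_t}\Big|\sum_{s=t+1}^{t+n}\eta_s\xi_s\Big|\prec t^{-b/2}.\tag{13}$$

As $\eta_t\ell_t\to\infty$, (T3) shows that $\phi_t$ converges to a critical point of $F_S$.

There are countably many possible pairs $(S,\hat\phi)$. Fix one whose event $\mathcal E\subset\mathcal B$ has positive probability. It suffices to prove the theorem on $\mathcal E$, then sum over pairs and integrate over $f$. From now on $\hat\phi$ is deterministic, and $\delta_t=\phi_t-\hat\phi$.

**Step 3: every model is learned.** Choose orthonormal coordinates in which $A=-\nabla^2F_S(\hat\phi)$ is diagonal, with entries $\lambda_j\ne0$. For large $t$, let $G_{t,s}$ be diagonal with $j$th entry

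$$\begin{cases}\eta_s\prod_{n=s+1}^t(1-\eta_n\lambda_j),&\lambda_j>0,\quad t-\ell_t<s\le t,\\ -\eta_s\prod_{n=t+1}^s(1-\eta_n\lambda_j)^{-1},&\lambda_j<0,\quad t<s\le t+\ell_t,\\ 0,&\text{otherwise.}\end{cases}$$

Set $G_{t,s}=0$ for the remaining $t$. The nonzero entries have absolute value $(1+o(1))\eta_te^{-|\lambda_j|\eta_t|s-t|}$, uniformly in $s$. Thus

$$\sum_s\|G_{t,s}\|=O(1),\qquad \max_s\|G_{t,s}\|+\sum_s\|G_{t,s}\|^2=O(\eta_t).$$

Unroll the linearized recursion for $\ell_t$ steps, into the past if $\lambda_j>0$ and into the future if $\lambda_j<0$. The boundary terms decay faster than any power of $t$, so

$$\delta_t=\sum_sG_{t,s}\big(\xi_s+e_{s-1}+O(|\delta_{s-1}|^2)\big)+O(t^{-2}).\tag{14}$$

Put $\bar\delta(t)=\sup_{s\ge t}|\delta_s|$, which tends to zero. If the first two terms in (14) are $O(t^{-a})$, with $0<a<1$, then $\bar\delta(t)\le Ct^{-a}+C\bar\delta(t/2)^2$. Eventually this gives $t^a\bar\delta(t)\le C+\frac12(t/2)^a\bar\delta(t/2)$. Hence $\delta_t=O(t^{-a})$.

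The noise term is $\prec t^{-b/2}$ by Lemma A.1, so (13) allows $a=c/2$. Lemma A.3 now gives $q_t\to\hat q$. Since $\hat q$ has full support, (12) forces $S=\mathcal M$.

The probabilities $q_t(m)$ are now bounded below, so Lemma B.1 gives $\sum_{s\le t}|e_s|^2\prec1$. By Cauchy–Schwarz, the second term in (14) is also $\prec t^{-b/2}$. Repeating the preceding argument and using (12), we obtain

$$\delta_t\prec\sqrt{\eta_t},\qquad q_t-\hat q\prec t^{-c}.\tag{15}$$

**Step 4: the limit is a local maximizer.** Use the same uniforms $U_{s,i}$ to draw $m^*_{s,i}\sim\hat q$. Let $\xi_s^*$ be the centered version of $B^{-1}\sum_i\nabla\tilde f(z_{s,i},m^*_{s,i},\hat\phi)$. Before conditioning on $\mathcal E$, these vectors are i.i.d., with all moments and a positive definite covariance $\Gamma$. Set

$$Z_t=\eta_t^{-1/2}\delta_t,\qquad Y_t=\eta_t^{-1/2}\sum_sG_{t,s}\xi^*_s.$$

On $\mathcal E$, (15) shows that the conditional probability of $m_{s,i}\ne m^*_{s,i}$ is $\prec s^{-c}$. With Assumption 2.3, it also gives $\mathbb E[|\xi_s-\xi_s^*|^2\mid\mathcal F_{s-1}]\prec s^{-c}$. Lemma A.1 and (14) yield

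$$|Z_t-Y_t|\prec t^{-c/2}+\Big(\sum_{|s-t|\le\ell_t}|e_{s-1}|^2\Big)^{1/2}.\tag{16}$$

When we square and sum up to time $t$, each $e_s$ appears $O(\ell_t)$ times. Therefore

$$\frac1t\sum_{s\le t}|Z_s-Y_s|^2\prec t^{-c}+t^{b-1}.\tag{17}$$

Suppose $\lambda_j<0$. Then $Y_t^{(j)}$ is independent of $\mathcal F_t$, and Lyapunov's theorem gives $Y_t^{(j)}\Rightarrow\mathcal N(0,\Gamma_{jj}/(2|\lambda_j|))$. Its distribution functions converge uniformly. Since $Z_t^{(j)}$ is $\mathcal F_t$-measurable,

$$\limsup_t\mathbb P(|Z_t^{(j)}-Y_t^{(j)}|\le\varepsilon)\le C\varepsilon.$$

On $\mathcal E$, (17) says that these events occur with limiting frequency one. Fatou's lemma gives $\mathbb P(\mathcal E)\le C\varepsilon$ for every $\varepsilon$, a contradiction. Thus $A$ is positive definite.

**Step 5: the design has a deterministic limit.** Now $Y_t$ is adapted. Its moments are bounded by Rosenthal's inequality, $Y_t\prec1$, and Lyapunov's theorem gives

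$$Y_t\Rightarrow Y\sim\mathcal N(0,\Sigma),\qquad\Sigma=\int_0^\infty e^{-uA}\Gamma e^{-uA}\,du,$$

where $\Sigma$ is positive definite.

Fix a polynomial $P$. Then $\mathbb EP(Y_t)\to\mathbb EP(Y)$. Among $Y_1,\dots,Y_t$, terms more than $\ell_t$ apart are independent. Hence $t^{-1}\sum_{s\le t}P(Y_s)$ has variance $O(\ell_t/t)$. Borel–Cantelli gives almost sure convergence to $\mathbb EP(Y)$ along $t=n^K$, for a large integer $K$. The bound $P(Y_s)\prec1$ extends this to all $t$.

On $\mathcal E$, (15) and (17) let us replace $Y_s$ by $Z_s$. Apply Lemma A.1 to $\sum_i(\mathbf 1\{m_{s,i}=m\}-q_{s-1}(m))P(Z_{s-1})$, and use (15) again. This gives

$$\frac1t\sum_{s\le t}\sum_i\mathbf 1\{m_{s,i}=m\}P(Z_{s-1})\longrightarrow B\hat q(m)\,\mathbb EP(Y).\tag{18}$$

By summation by parts, these limits also hold for averages with nonincreasing weights whose sum diverges.

Let $k=\lfloor1/b\rfloor$ and $v(z)=(z^\alpha)_{|\alpha|\le k}$. Define

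$$\mathbf V_t^m=\sum_{s\le t,\,i}\mathbf 1\{m_{s,i}=m\}v(\delta_{s-1})v(\delta_{s-1})^\top,\qquad\mathbf S_t^m=\sum_{s\le t,\,i}\mathbf 1\{m_{s,i}=m\}v(\delta_{s-1})\epsilon_{s,i}.$$

Let $\mathbf D_t$ be diagonal, with entries $d_{t,\alpha}=(\sum_{s<t}\eta_s^{|\alpha|})^{1/2}\to\infty$. Put $\theta_\alpha=\sqrt{1-b|\alpha|}$. Applying (18) with weights $\eta_{s-1}^{(|\alpha|+|\alpha'|)/2}$ gives

$$\mathbf D_t^{-1}\mathbf V_t^m\mathbf D_t^{-1}\to B\hat q(m)\mathbf V,\qquad\mathbf V_{\alpha\alpha'}=\frac{\theta_\alpha\theta_{\alpha'}}{1-b(|\alpha|+|\alpha'|)/2}\,\mathbb EY^{\alpha+\alpha'}.\tag{19}$$

When $|\alpha|=|\alpha'|=1/b$, the fraction is to be read as $1$.

For degrees below $1/b$, we have $\mathbf V_{\alpha\alpha'}=\theta_\alpha\theta_{\alpha'}\mathbb E(U^{-b/2}Y)^{\alpha+\alpha'}$, with $U$ independent of $Y$. Degree $1/b$, if present, forms a separate diagonal block. Both blocks are Gram matrices of linearly independent functions, so $\mathbf V$ is positive definite. In particular, $\lambda_{\min}(\mathbf V_t^m)\to\infty$.

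With $\bar v(z)=(\theta_\alpha z^\alpha)_\alpha$, direct summation and the definition (5) give

$$\sqrt t\,\delta_t^\alpha/d_{t,\alpha}=(\theta_\alpha+o(1))Z_t^\alpha,\qquad\bar v(z)^\top\mathbf V^{-1}\bar v(z)=\Lambda_b(\Sigma^{-1/2}z).\tag{20}$$

**Step 6: reduction to polynomial least squares.** Put

$$L_t(m)=|(\mathbf V_t^m)^{-1/2}v(\delta_t)|,\qquad\Xi_t=1+\sum_m|(\mathbf V_t^m)^{-1/2}\mathbf S_t^m|.$$

Testing against the constant polynomial gives $L_t(m)^2\ge1/(Bt)$. We claim that almost surely on $\mathcal E$,

$$\begin{aligned}\sigma_t(m)&=(1+o(1))\sigma_\epsilon L_t(m),\\ (\mu_t-f)(m,\phi_t)&=v(\delta_t)^\top(\mathbf V_t^m)^{-1}\mathbf S_t^m+o(L_t(m)\Xi_t).\end{aligned}\tag{21}$$

Let $\mathcal T_mh$ be the vector of Taylor coefficients of $h(m,\cdot)$ at $\hat\phi$, through degree $k$. Then

$$|h(m,\phi_s)-\mathcal T_mh\cdot v(\delta_s)|\le C\|h\|\,|\delta_s|^{k+1}.\tag{22}$$

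Since $(k+1)b>1$, (15) gives $\sum_s|\delta_s|^{2k+2}<\infty$ and $|\delta_t|^{k+1}=o(t^{-1/2})$.

Decompose $h=h_0+h_1$ along $H_0=\bigcap_m\ker\mathcal T_m$ and $H_0^\perp$. By Assumption 2.2, $(\mathcal T_m)_m$ maps $H_0^\perp$ isomorphically onto the coefficient space. Define

$$P_t(h)=\sum_m(\mathcal T_mh)^\top\mathbf V_t^m\mathcal T_mh,\qquad\tilde Q_t(h)=Q_t(h_0)+P_t(h).$$

Uniformly in $h$, we have $\|h_1\|^2=o(1)P_t(h)$, because the smallest eigenvalues diverge. By (22), it follows that $Q_t(h_1)=(1+o(1))P_t(h)$. Splitting the cross term after $n$ steps gives

$$|Q_t(h_0,h_1)|\le Cn\|h_0\|\|h_1\|+C\Big(\sum_{s\ge n}|\delta_s|^{2k+2}\Big)^{1/2}\|h_0\|\,Q_t(h_1)^{1/2}.$$

Let $t\to\infty$ and then $n\to\infty$. This proves $Q_t=(1+o(1))\tilde Q_t$ uniformly. For the associated bilinear forms, it follows that

$$|Q_t(h,h')-\tilde Q_t(h,h')|\le o(1)\,\tilde Q_t(h)^{1/2}\tilde Q_t(h')^{1/2}.\tag{23}$$

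Since $\sup_h|\mathcal T_mh\cdot v(\delta_t)|/\tilde Q_t(h)^{1/2}=L_t(m)$, the first line of (21) follows from (9) and (22).

For the second line, take $g$ from Lemma A.3 and put $\hat h=\mu_t-g$. At each observation, the Taylor remainder in (22) is represented by an element of $H$ that is known before the noise is drawn. On $\mathcal E$, the squared norms of these elements are summable. The $H$-valued martingale formed by multiplying them by the noises therefore converges almost surely on $\mathcal E$. Also $\sum|(f-g)(x)|<\infty$. Thus (10) becomes

$$Q_t(\hat h,h)=\sum_m\mathcal T_mh\cdot\mathbf S_t^m+O(\|h\|),\tag{24}$$

uniformly in $t$ and $h$. Taking $h=\hat h$ gives $Q_t(\hat h)^{1/2}=O(\Xi_t)$.

Next choose $h\in H_0^\perp$ with $\mathcal T_mh=(\mathbf V_t^m)^{-1}v(\delta_t)$ and zero coefficients for the other models. Then

$$\tilde Q_t(h)=L_t(m)^2,\qquad \|h\|=o(L_t(m)),\qquad \tilde Q_t(\hat h,h)=\mathcal T_m\hat h\cdot v(\delta_t).$$

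Equations (22)–(24) and $(f-g)(m,\phi_t)=O(t^{-2})$ now prove the second line of (21).

By (19)–(21), $\sigma_t(m)\prec t^{-1/2}$. Lemma B.1 gives $\Delta_t\prec t^{-1/2}$, and (7) completes part (a). In addition $e_t\prec t^{-1/2}$, so (16) improves to

$$Z_t-Y_t\prec t^{-c/2}+t^{-(1-b)/2}.\tag{25}$$

**Step 7: the limit law.** Define

$$\mathbf S_t^{*m}=\sum_{s\le t,\,i}\mathbf 1\{m^*_{s,i}=m\}\,v(\sqrt{\eta_{s-1}}\,Y_{s-1})\,\epsilon(z_{s,i},m,\hat\phi).$$

By (15), (25) and Assumption 2.3, the increments of coordinate $\alpha$ of $\mathbf S_t^m-\mathbf S_t^{*m}$ have conditional variance $o(\eta_s^{|\alpha|})$ on $\mathcal E$. Its predictable variation is therefore $o(d_{t,\alpha}^2)$ there. Stop before this variation exceeds $\varepsilon^3d_{t,\alpha}^2$, and apply Chebyshev's inequality at level $\varepsilon d_{t,\alpha}$. This shows that $\mathbf D_t^{-1}(\mathbf S_t^m-\mathbf S_t^{*m})\to0$ in probability on $\mathcal E$.

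Before conditioning on $\mathcal E$, the vector $(Y_t,(\mathbf D_t^{-1}\mathbf S_t^{*m})_m)$ is a row sum of a martingale difference array. We check (T2).

- By Step 5, the diagonal covariance blocks converge to $\Sigma$ and $B\hat q(m)\tau(m,\hat\phi)^2\mathbf V$.
- Increments belonging to different models are conditionally uncorrelated.
- The vector $Y_t$ uses only the last $\ell_t$ steps. These contribute $\prec\ell_t/t$ to the conditional variance of each normalized score. By Cauchy–Schwarz, the covariances with $Y_t$ tend to zero.
- The summed conditional fourth moments are $O(\eta_t)$ for $Y_t$. For coordinate $\alpha$ of a score they are at most $Cd_{t,\alpha}^{-4}\sum_{s<t}\eta_s^{|\alpha|}|Y_s|^{4|\alpha|}=O(d_{t,\alpha}^{-2})$, again by Step 5. This gives the Lindeberg condition.

The limiting blocks are therefore independent Gaussians, also under $\mathbb P(\cdot\mid\mathcal E)$. In particular $\Xi_t=O_{\mathbb P}(1)$ there. Equations (19)–(21) and (25) give, jointly in $m$,

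$$\sqrt{Bt\hat q(m)}\,\Delta_t(m)\Longrightarrow\tau(m,\hat\phi)\,\bar v(Y)^\top\mathbf V^{-1/2}\mathbf N^m+\beta\sigma_\epsilon\Lambda_b(\Sigma^{-1/2}Y)^{1/2}.$$

Here the $\mathbf N^m$ are standard normal vectors, independent of each other and of $Y$. Condition on $Z=\Sigma^{-1/2}Y$ and use (20). The limit vector has the law of $\Lambda_b(Z)^{1/2}(X_m)_m$. Since $q_t\to\hat q$, the expansion (7) proves part (b). ∎

## C Analysis of arbitrary optimizers

*Proof of Theorem 3.2(a).* We may assume $a<1$. Let $n_t(m)$ count the draws of $m$ by time $t$. Lemma A.3 and (8) give $n_t(m)/(Bt)\to\hat q(m)$ and $\|\mu_t\|=O(\sqrt{\log t})$. By sub-Gaussianity and Borel–Cantelli, all noises up to time $t$ are also $O(\sqrt{\log t})$.

Choose $h\in H$ with $h(m',\hat\phi)=\mathbf 1\{m'=m\}$. Uniformly for $s\le t$,

$$h(x_{s,i})=\mathbf 1\{m_{s,i}=m\}+O(s^{-a}),$$

$$(\mu_t-f)(m,\phi_{s-1})=(\mu_t-f)(m,\phi_t)+O(s^{-a}\sqrt{\log t}).$$

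Substituting in the first identity of (9) gives

$$n_t(m)\,(\mu_t-f)(m,\phi_t)=\sum_{s\le t,\,i}\mathbf 1\{m_{s,i}=m\}\epsilon_{s,i}+O(t^{1-a}\sqrt{\log t}).$$

The remainder is $o(\sqrt t)$. The same $h$ has $Q_t(h)=n_t(m)+o(t)$, so (9) gives $\sigma_t(m)\ge(1+o(1))\sigma_\epsilon n_t(m)^{-1/2}$. Lemma A.2(a) gives the matching upper bound.

After division by $\sqrt{Bt}$, the noise sums have conditional covariance converging to $\operatorname{diag}(\hat q(m)\tau(m,\hat\phi)^2)$. Their summed conditional fourth moments are $O(1/t)$. By (T2), $(\sqrt{Bt\hat q(m)}\,\Delta_t(m))_m$ converges stably to $(X_m)_m$. Apply (7). ∎

*Proof of Theorem 3.2(b).* Lemmas A.2 and A.3 give $q_t\to\hat q$ and

$$\Delta_t(m)=O\big(\sigma_t(m)\sqrt{\log t}+t^{-2}\big).$$

By (8), each model eventually receives a fixed positive fraction of the draws in the last $n$ steps, whenever $n$ grows as a positive power of $t$. Lemma A.2(a), with $n=\lceil t/2\rceil$, gives $\sigma_t(m)=O(t^{-1/2}+t^{-a})$. With $n=\lceil t^{\min(1,2b/3)}/2\rceil$, it gives

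$$\sigma_t(m)=O(n^{-1/2}+nt^{-b})=O(t^{-\min(1/2,b/3)}).$$

Hence $\sigma_t(m)^2=O(t^{-r})$. Apply (7). ∎

## D Analysis of the lower bounds

*Proof of Theorem 3.3.* The queries depend only on past observations and independent randomness, and the noise is Gaussian. Thus the usual Gaussian posterior formulas are valid here. Let $v_t$ be the posterior variance of

$$\Theta_t=f(1,\phi_t)-f(2,\phi_t)=\log\frac{q^*_{\phi_t}(1)p(2)}{q^*_{\phi_t}(2)p(1)}.$$

It satisfies

$$v_t=\sup_{h\ne0}\frac{(h(1,\phi_t)-h(2,\phi_t))^2}{\|h\|^2+\sum_{\le t}|\mathcal O_xh|^2}.\tag{26}$$

Here $\mathcal O_xh$ is the noiseless observation of $h$ at $x$, multiplied by the inverse square root of the noise covariance. In particular, $0<v_t\le4\sup\kappa$.

Fix $\rho>0$ and a sufficiently small $c>0$. Suppose $\min_mq^*_{\phi_t}(m)\ge\rho$ and $\mathrm{KL}_t\le cv_t$. Pinsker's inequality gives $\|q_t-q^*_{\phi_t}\|_\infty\le\sqrt{cv_t/2}\le\rho/2$, and so

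$$\Big|\Theta_t-\log\frac{q_t(1)p(2)}{q_t(2)p(1)}\Big|\le\frac{3\sqrt{cv_t}}\rho.$$

By the Gaussian density bound, this last event has posterior probability at most $3\sqrt c/\rho$. Convergence of $\phi_t$ gives $\inf_{t,m}q^*_{\phi_t}(m)>0$ almost surely. Letting $c\downarrow0$ and then $\rho\downarrow0$, we conclude that

$$\lim_{c\downarrow0}\sup_t\mathbb P(\mathrm{KL}_t\le cv_t)=0.\tag{27}$$

For (a), choose pathwise an $h$ with $h(1,\hat\phi)\ne h(2,\hat\phi)$. The denominator in (26) is $O(t)$, so $\liminf_t tv_t>0$ almost surely. Apply (27). The same argument with a constant path proves (b) when $r=1$.

In the remaining cases, take $\phi_t=(w_t,0,\dots,0)$ with $w_t\to0$. Choose $h$ with $h(m,0)=0$ for all $m$, $\partial_1h(1,0)=1$ and $\partial_1h(2,0)=0$. Whichever models are queried, (26) gives, for a constant $c_1>0$ and large $t$,

$$v_t\ge\frac{c_1w_t^2}{1+\sum_{s<t}w_s^2}.\tag{28}$$

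For (b) with $r<1$, place a tent around each sufficiently large dyadic $T$:

$$w_t=T^{-r/2}\Big(1-\frac{|t-T|}{\lceil T^r\rceil}\Big)\qquad\text{for }|t-T|\le\lceil T^r\rceil.$$

Put $w_t=0$ elsewhere. The tents are disjoint. Their heights are at most $T^{-a}$ and their increments are at most $T^{-3r/2}\le T^{-b}$, so (6) holds. Each tent contributes $O(1)$ to $\sum_sw_s^2$. Thus (28) gives $v_T\ge c_2T^{-r}/\log T$, and (27) proves (b).

For (c), choose increasing times $T_j$ with $\rho_{T_j}\le8^{-j}$. Put $w_{T_j}=2^{-j}$ and $w_t=0$ otherwise. Then (28) gives $v_{T_j}\ge c_34^{-j}$, so $v_{T_j}/\rho_{T_j}\to\infty$. By (27), $\mathrm{KL}_{T_j}/\rho_{T_j}\to\infty$ in probability. ∎
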